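# Mind the Clock: On the Undecidability of Robust Pre-Opacity in Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instant pre-opacity, introduced by Yang and Yin, requires that an intruder can never name a future step at which the system will certainly be in a secret state. Their verification algorithm counts every event as one unit of time. We show that it cannot be extended to tolerate any uncertainty in the event durations, however small. Each event is given a constant duration, known to the intruder, and the *margin* of a system is the largest relative variation of these durations under which the system stays pre-opaque. We prove that the margins of finite automata are exactly the upper semicomputable reals in $[0,1]$. No algorithm distinguishes margin $0$ from margin $1$, and deciding whether the margin is positive is $\Sigma^0_2$-complete. These results hold over one fixed, sufficiently large event set, with no observable event, several initial states and only one branching state. In contrast, robustness for a given rational tolerance below one is decidable if no state branches or if there are at most two events.

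**Index Terms.** Discrete-Event Systems, Opacity, Prediction, Robustness, Undecidability.

## I. Introduction

Opacity asks whether an observer who knows the model of a discrete-event system (DES) can become certain of a secret. Most of its variants concern the present or the past. Yang and Yin [1] proposed two variants that concern the future:

- *Instant pre-opacity:* the intruder cannot name an instant, at least $K$ steps ahead, at which the state will certainly be secret.
- *Trajectory pre-opacity:* the intruder cannot be certain that a secret state will be visited at some unspecified instant, at least $K$ steps ahead.

They showed that both properties can be verified in exponential time. For the first one, the key fact is that only $2^{|X|}$ future instants need to be inspected, where $X$ is the state set. Later work has treated controller synthesis [2], supervisor synthesis over a finite prediction horizon [3], and imprecise measurements of outputs [4].

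An instant in [1] is a number of events, observable or not. An intruder who wants to act at that instant must find it on a clock, and the two measures agree only if all events take equally long. As a motivating example, consider the cycles
$$0\xrightarrow{a}1\xrightarrow{a}0,\qquad 2\xrightarrow{b}3\xrightarrow{b}2,$$
with initial states $0,2$, secret states $1,2$ and no observable event. The non-secret state $0$ is possible at even steps and the non-secret state $3$ at odd steps, so the system is instant pre-opaque. Now let $a$ take time $1$ and let $b$ take time $999/1000$. At time $999$, the system is certainly in state $1$ or state $2$. A designer therefore needs to know how much variation in the durations a verified system can absorb.

In this paper, we call this quantity the *margin* and show that it cannot be computed, or even approximated. Given any recursively enumerable (r.e.) set $W$ of rationals in $(0,1)$, we construct an instant pre-opaque system with margin $\inf(W\cup\{1\})$. The event set is fixed and entirely unobservable. Apart from the choice of an initial state, the system makes a choice at only one state. We complement this lower bound with a decision procedure for rational tolerances below one. It covers all systems without branching states, so the one branching state cannot be removed. It also covers all systems with two events.

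The closest earlier result is due to André, Arcile and Lefaucheux [5]. They showed that it is undecidable whether *some* valuation makes a one-clock parametric timed automaton fully execution-time opaque. Their proof, like ours, rests on Hilbert's tenth problem, but their parameters are unbounded integers. Our question concerns *all* real valuations in an arbitrarily small box, and the valuations that reveal the secret form an open set. Thus neither integers nor exact equalities are available, and the construction has to produce them. Undecidability with rational parameters is known for reachability in timed automata with several clocks [6], [7]; our systems correspond to one clock that is reset at every event. Testing congruences with parallel cycles goes back to Stockmeyer and Meyer [8], and is also used in [1] and [9]. Obtaining squares from divisibility by consecutive numbers is an idea of J. Robinson [10]. Our main technical step is a version of that idea for approximate congruences between real numbers.

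Section II recalls pre-opacity, and Section III defines its robust version. Section IV proves the lower bound. Section V gives the decidable cases, and Section VI concludes.

## II. Preliminaries

### A. System Model

As in [1], a system is a deterministic finite automaton $G=(X,E,f,X_0)$ with partial transition function $f$ and a set $X_0$ of initial states. We write $\mathcal L(G,x)$ for the set of strings defined at state $x$. All systems are *live*: every state has an outgoing transition. A state is *branching* if it has more than one. For $q\subseteq X$, let $R_n(q)$ be the set of states reachable from $q$ in exactly $n$ steps.

### B. Intruder Model and Pre-Opacity

Let $X_S\subseteq X$ be the secret states, $E_o\subseteq E$ the observable events, and $P:E^*\to E_o^*$ the natural projection. After a possible observation $\alpha$, the intruder holds the *estimate*
$$\hat{\mathcal E}(\alpha)=\{f(x_0,s): x_0\in X_0,\ s\in\mathcal L(G,x_0)\cap(E^*E_o\cup\{\epsilon\}),\ P(s)=\alpha\}.$$
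The estimates are the states of an observer automaton and can be listed effectively. If $E_o=\emptyset$, the only estimate is $X_0$. We take the characterizations in [1, Theorems 2 and 3] as definitions.

**Definition 1 (Pre-Opacity).** Let $K\in\mathbb N$. System $G$ is

- *$K$-step instant pre-opaque* if $R_n(q)\not\subseteq X_S$ for every estimate $q$ and every $n\ge K$;
- *$K$-step trajectory pre-opaque* if every estimate contains the start of an infinite path whose state after $n$ steps is non-secret for all $n\ge K$.

## III. Notion of Robust Pre-Opacity

### A. Definition of Robust Instant Pre-Opacity

A *timing* is a vector $d\in\mathbb R_{>0}^E$, extended additively to strings. The system remains in a state until its next event is complete. The states possible at time $T\ge0$, starting from $q$, are therefore
$$R^d_T(q)=\{f(x,t): x\in q,\ \sigma\in E,\ t\sigma\in\mathcal L(G,x),\ d(t)\le T<d(t\sigma)\}.$$
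We call $(d,T)$ a *leak* of $q$ if $R^d_T(q)\subseteq X_S$. A leak remains a leak when $d$ and $T$ are multiplied by the same positive number. For a *tolerance* $\delta\in(0,1]$, put $\Delta_\delta=(1-\delta,1]^E$.

**Definition 2 (Robust Instant Pre-Opacity).** System $G$ is *$\delta$-robustly $K$-step instant pre-opaque*, or *$(\delta,K)$-robust*, if no estimate has a leak $(d,T)$ with $d\in\Delta_\delta$ and $T\ge K$. The *margin* $\rho_K(G)$ is the supremum of all such $\delta$, and is $0$ if there is none.

Intuitively, the designer knows the durations only up to the tolerance, while the intruder knows them exactly. Since $\Delta_\delta=\bigcup_{\delta'<\delta}\Delta_{\delta'}$, system $G$ is $(\delta,K)$-robust if and only if $\delta\le\rho_K(G)$. As in [1], estimates do not use time stamps of past observations. This choice does not affect our lower bound, in which nothing is observed.

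**Example 1.** The system in the introduction has margin $0$ for every $K$: take $d(a)=1$, $d(b)=(2n+1)/(2n+2)$ and $T=2n+1$ with $n$ large. If both cycles are labeled by $a$, the margin becomes $1$, although the system is still not trajectory pre-opaque.

### B. Properties of Robust Pre-Opacity

The new notion lies between the two decidable notions of [1].

**Proposition 1.** If $G$ is $K$-step trajectory pre-opaque, then it is $(\delta,K)$-robust for every $\delta$. If it is $(\delta,K)$-robust for some $\delta$, then it is $K$-step instant pre-opaque.

*Proof.* For the first claim, take the path in Definition 1 and its prefix $t\sigma$ with $d(t)\le T<d(t\sigma)$. Since $d\le1$ and $T\ge K$, we have $|t|+1>K$. Hence the state reached by $t$ is non-secret. For the second claim, take $d\equiv1$. ∎

A real number in $[0,1]$ is *upper semicomputable* if it equals $\inf(W\cup\{1\})$ for an r.e. set $W\subseteq\mathbb Q\cap(0,1)$.

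**Proposition 2.** The triples $(G,K,\delta)$ such that $\delta$ is rational and $G$ is not $(\delta,K)$-robust form an r.e. set. In particular, every margin is upper semicomputable.

*Proof.* Let $(d,T)$ be a leak. Only finitely many values $d(t)$ lie below $T+1$. We can therefore increase $T$ slightly, without changing the truth value of any comparison $d(t)\le T$, so that $T$ equals no $d(t)$. All sufficiently close pairs give the same comparisons and are leaks too. Thus a violation of robustness always has a rational witness. Rational witnesses can be enumerated and checked. ∎

**Remark 1.** For $K=0$, robustness can be stated within the model of [1]. Given an integer timing $d$, replace each $\sigma$-transition by a chain of $d(\sigma)$ transitions. Label the last one by $\sigma$ and the others by a new unobservable event $u_\sigma$. Let the new states be secret exactly when the source state is. The estimates do not change. By the proof above, $G$ is $(\delta,0)$-robust if and only if all these refinements with $\min d/\max d>1-\delta$ are $0$-step instant pre-opaque.

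## IV. Undecidability of Robust Pre-Opacity

In this section, we build a system whose leaks encode solutions of Diophantine equations. The construction is based on the identity
$$N^2=(N-x)(N+x)+x^2 .$$
For integers $x$ and $N$ with $N$ large, a cycle of duration $N+x$ has offset $x^2$ at time $N^2$. The difficulty is that the durations and the time of a leak are arbitrary reals. The system must itself force the time to be about $N^2$, and $x$ to be nearly an integer, in a suitable unit.

### A. Encoding Equations by Durations

**Definition 3 (Square System).** A *square system* $\Phi$ is a finite set of equations $A(z)^2=B(z)$, where $A$ and $B$ are affine functions of $z=(z_0,\dots,z_m)$ with integer coefficients. We require that $\Phi$ contains $0^2=0$, and that each unknown $z_i$ is itself the $A$ or the $B$ of some equation.

Fix such a system. Let $\Lambda\ge1$ be an integer that bounds, for each $A$ and $B$, the sum of the absolute values of its coefficients, including the constant term. Put $H=10(\Lambda+1)$.

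The event set is $E=\{a_0,\dots,a_m,\tau\}$, with $E_o=\emptyset$. A *form* is a linear function of $d$ with integer coefficients. Define the forms
$$\eta=d(a_0)-d(\tau),\qquad w=H\eta,\qquad \hat z_0=d(a_0),\qquad \hat z_i=d(a_0)-d(a_i)\quad(i\ge1).$$
The form $w$ will serve as the unit and $\eta$ as the permitted error. Let $\hat A$ be obtained from $A$ by replacing each $z_i$ with $\hat z_i$ and multiplying the constant term by $w$. Define $\hat B$ likewise.

Choose a multiple $C$ of $H$ that is at least $100$ times the absolute value of every coefficient of $w$ and of all $\hat A,\hat B$. Put
$$D=C\sum_{\sigma\in E}d(\sigma),\qquad N=4D .$$
Then, for every timing,
$$|\eta|,\ |w|,\ |\hat A|,\ |\hat B|\ \le\ D/100=N/400. \tag{1}$$

For a form $\ell$ with positive coefficients, a *segment of duration $\ell$* is a path with fresh inner states on which each event occurs as often as its coefficient in $\ell$. The segment is *secret* if all its states except the last are secret, and *public* if none of these states is. By the choice of $C$, all durations used below have positive coefficients.

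### B. The Remainder Test and the Deadline Test

For each equation $A^2=B$ of $\Phi$, each $x\in\{\hat A,-\hat A\}$, and $y=\hat B$, we consider the two pairs
$$(\ell,r)=(N+x,\ y)\qquad\text{and}\qquad(\ell,r)=(N+x+w,\ y+2x+w). \tag{2}$$

The *remainder test* for $(\ell,r)$ has two components, each with its own initial state. Each component is a public segment, called its stem, that leads into a cycle. The stems have durations $\ell+r-\eta$ and $\ell+r+\eta-D$. Each cycle is a secret segment of duration $D$ followed by a public segment of duration $\ell-D$. By a leak of a test, we mean a leak of its set of initial states.

**Lemma 1.** A pair $(d,T)$ is a leak of the remainder test for $(\ell,r)$ if and only if $T=g\ell+r+e$ for an integer $g\ge1$ and a real $e$ with $-\eta\le e<\eta$.

*Proof.* The two components are in secret states exactly during the intervals
$$g\ell+r+[-\eta,D-\eta)\qquad\text{and}\qquad g'\ell+r+[\eta-D,\eta),$$
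respectively, where $g,g'\ge1$. By (1), $\ell\ge3.98D$ and $|\eta|\le0.01D$. Hence two such intervals can meet only if $g=g'$. Their intersection is then $g\ell+r+[-\eta,\eta)$, which is empty if $\eta\le0$. ∎

The *deadline test* has one initial state. A public stem of duration $D$ leads to a public segment of duration $5D$. From the end of this segment, two secret segments of durations $3D$ and $3D+w$ lead back to its beginning. These two segments start with different events, so the test is deterministic and has one branching state.

**Lemma 2.** Let $d$ be a timing with $w=1$. Every leak $(d,T)$ of the deadline test satisfies $T<1.6N^2$. If $D$ is an integer, then $(d,N^2)$ is a leak of this test.

*Proof.* After $j$ rounds, of which $i$ took the longer branch, the public segment is entered at time $D+8Dj+i$. By (1), $D\ge100$. Taking the union over $0\le i\le j$, we see that a non-secret state is possible exactly during $[0,D)$ and the intervals
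$$I_j=D+8Dj+[0,5D+j),\qquad j\in\mathbb N .$$
For $j\ge3D$, the interval $I_j$ extends to the start of $I_{j+1}$. Hence a leak satisfies
$$T<D+8D(3D+1)<25.6D^2=1.6N^2 .$$
If $D$ is an integer, then $I_{2D-1}$ ends at $N^2-1$ and $I_{2D}$ starts at $N^2+D$. Both endpoints increase with $j$, so $N^2$ lies in none of the intervals. ∎

Let $G_\Phi$ be the disjoint union of the deadline test and the remainder tests for all pairs (2). It is live and deterministic, and it has exactly one branching state. A pair $(d,T)$ is a leak of $G_\Phi$, that is, of its only estimate $X_0$, if and only if it is a leak of every test.

### C. Correspondence Between Leaks and Solutions

By Lemma 1, every leak of $G_\Phi$ has $\eta>0$, so it can be scaled to have $w=1$. The next lemma extracts integers from it.

**Lemma 3.** Let $(d,T)$ be a leak of $G_\Phi$ with $w=1$. There is a real $u$ with $|u-1|\le2\eta$ such that, for each equation $A^2=B$ of $\Phi$, some integer $j$ satisfies
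$$|\hat A-ju|\le2\eta\qquad\text{and}\qquad|\hat B-j^2u|\le2\eta .$$

*Proof.* We have $\eta=1/H\le1/20$ and $N\ge400$. For each $(x,y)$ in (2), Lemma 1 gives integers $g,g'\ge1$ and errors $|e|,|e'|\le\eta$ with
$$T=g(N+x)+y+e=g'(N+x+1)+y+2x+1+e'. \tag{3}$$
Therefore
$$(g-g')(N+x)=g'+1+2x+e'-e. \tag{4}$$
By (1), $N+x+1\in[0.99N,1.01N]$ and $|y+2x+1+e'|\le N$. Lemma 2 then gives
$$g'\le\frac{1.6N^2+N}{0.99N}\le1.7N .$$
The right side of (4) is thus less than $1.8N<2(N+x)$, and so $g-g'\le1$.

First, consider the equation $0^2=0$, for which $x=y=0$. The right side of (4) is positive, so $g-g'=1$. Write $k$ and $e_0$ for these values of $g$ and $e$. Equations (3) and (4) give
$$T=kN+e_0,\qquad |N-k|\le2\eta. \tag{5}$$
Put $u=N/k$. Then $|u-1|\le2\eta$.

Next, consider any $(x,y)$ in (2). By (5), $T\ge N^2-N$, so $g'\ge(N^2-2N)/(1.01N)>N/2$. The right side of (4) is again positive. Hence $g-g'=1$, and (4) yields
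$$|g-(N-x)|\le2\eta. \tag{6}$$

Finally, fix an equation $A^2=B$. Let $g_\pm$ and $e_\pm$ be the values of $g$ and $e$ for $x=\pm\hat A$. By (5) and (6), the integer $g_++g_--2k$ has absolute value at most $8\eta<1$, so it is zero. Thus $g_\pm=k\mp j$ for an integer $j$.

Put $\xi=\hat A-ju$, so that $N\pm\hat A=(k\pm j)u\pm\xi$. By (3) and (5),
$$k^2u+e_0=(k^2-j^2)u\pm g_\pm\xi+\hat B+e_\pm .$$
The two choices of sign give
$$\hat B-j^2u\ =\ e_0-e_+-g_+\xi\ =\ e_0-e_-+g_-\xi. \tag{7}$$
The second equality says that $2k\xi=e_--e_+$, so $|\xi|\le\eta$. Since $g_\pm>0$, one of $-g_+\xi$ and $g_-\xi$ is non-positive and the other is non-negative. One expression in (7) is therefore at most $2\eta$, and the other is at least $-2\eta$. Hence $|\hat B-j^2u|\le2\eta$. ∎

**Proposition 3.** System $G_\Phi$ has the following properties.

1. It is $0$-step instant pre-opaque.
2. If $(d,T)$ is a leak, then there are an integer solution $z$ of $\Phi$ and a real $u>0$ with $|\hat z_i-z_iu|\le u$ for all $i$.
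3. Let $z$ be an integer solution of $\Phi$ with $z_0\ge1$ and $z_i<z_0$ for all $i\ge1$. Then the timing
$$d(a_0)=z_0,\qquad d(a_i)=z_0-z_i\quad(i\ge1),\qquad d(\tau)=z_0-1/H$$
has a leak at a time $T\ge z_0^2$.

*Proof.* 1) For $d\equiv1$ we have $\eta=0$, so there is no leak.

2) The claim is invariant under scaling. Assume $w=1$ and take $u\ge0.9$ from Lemma 3. Each unknown is the $A$ or the $B$ of an equation, so there are integers $z_i$ with $|\hat z_i-z_iu|\le2\eta\le u$. We also have $|w-u|\le2\eta$. Hence $|\hat A-A(z)u|\le2\Lambda\eta$ for each equation $A^2=B$. With $j$ from Lemma 3,
$$|A(z)-j|\,u\le2(\Lambda+1)\eta=1/5 .$$
Both $A(z)$ and $j$ are integers, so $A(z)=j$. In the same way, $B(z)=j^2$.

3) Here $w=1$, $\eta=1/H$ and $\hat z_i=z_i$. Since $H$ divides $C$, the number $D$ is an integer. By Lemma 2, $(d,N^2)$ is a leak of the deadline test. In (2), $x$ is an integer and $y=x^2$, so
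$$N^2=(N-x)(N+x)+y=(N-x-1)(N+x+1)+y+2x+1 .$$
Both quotients are positive by (1). Lemma 1, with $e=0$, shows that $(d,N^2)$ is a leak of every remainder test. Finally, $N\ge z_0$. ∎

### D. The Range of the Margin

We now choose $\Phi$ so as to control the margin exactly. We use the Davis–Putnam–Robinson–Matiyasevich theorem [11]: for every r.e. set $U\subseteq\mathbb Z^3$, there is a polynomial $F$ with integer coefficients such that $\mathbf n\in U$ if and only if $F(\mathbf n,\mathbf v)=0$ for some integer vector $\mathbf v$. Let $W_0,W_1,\dots$ be a standard enumeration of the r.e. subsets of $\mathbb Q\cap(0,1)$.

**Theorem 1.** There are a fixed event set $E$ and an algorithm that, given $n$, constructs a system $G_n$ over $E$ with the following properties. It has no observable event and exactly one branching state, it is $0$-step instant pre-opaque, and
$$\rho_K(G_n)=\inf(W_n\cup\{1\})\qquad\text{for every }K\in\mathbb N .$$

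*Proof.* Let $U$ consist of the triples $(n,p_0,p_1)$ with $n\ge0$, $1\le p_1<p_0$, and
$$\frac{p_1^2-1}{p_0^2+1}\ge r\quad\text{for some }r\in W_n .$$
This set is r.e. Fix a polynomial $F$ for it, and consider the equations
$$\nu=n,\qquad F(\nu,p_0,p_1,\mathbf v)=0,\qquad c_i=p_i(2s+1),\quad c_i^2=z_i\quad(i=0,1), \tag{8}$$
in the integer unknowns $\nu,p_0,p_1,\mathbf v,s,c_0,c_1,z_0,z_1$. We turn them into a square system $\Phi_n$ as follows. Each $y$ below is a new unknown.

- Introduce an unknown for each intermediate result in a fixed evaluation of $F$ by additions and multiplications.
- Keep $c_i^2=z_i$, add $0^2=0$, and write each linear equation $B=0$ as $0^2=B$.
- Replace each product equation $c=AA'$ by $(A+A')^2=y$ and $(A-A')^2=y-4c$.
- For each unknown $v$ other than $z_0,z_1,c_0,c_1$ and the $y$'s, add $v^2=y$.

Name the unknowns other than $z_0,z_1$ as $z_2,\dots,z_m$. Their number does not depend on $n$. The integer solutions of $\Phi_n$ are exactly the unique extensions of those of (8). Let $G_n=G_{\Phi_n}$ and $\rho=\inf(W_n\cup\{1\})$. It remains to show that $G_n$ is $(\delta,K)$-robust if and only if $\delta\le\rho$.

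($\Leftarrow$) Let $(d,T)$ be a leak with $d\le1$. Proposition 3 gives a solution of (8), for which $(n,p_0,p_1)\in U$. Since $(2s+1)^2\ge1$, we have $z_1\ge1$ and
$$1-\frac{d(a_1)}{d(a_0)}=\frac{\hat z_1}{\hat z_0}\ \ge\ \frac{z_1-1}{z_0+1}\ \ge\ \frac{p_1^2-1}{p_0^2+1}\ \ge\ \rho .$$
Hence $d(a_1)\le1-\rho$, and $d\notin\Delta_\delta$ whenever $\delta\le\rho$.

($\Rightarrow$) Suppose that $\rho<\delta\le1$, and take $r\in W_n$ with $r<\delta$. Choose positive integers $p_0,p_1$ with $r<p_1^2/p_0^2<\delta$. After multiplying both by a large integer, we have $(n,p_0,p_1)\in U$. Fix a witness $\mathbf v$. Every $s\in\mathbb N$ now gives a solution of $\Phi_n$.

Apart from $z_0$, the unknowns that depend on $s$ have the values
$$s,\quad c_0,\quad c_1,\quad s^2,\quad(p_0+2s+1)^2,\quad(p_1+2s+1)^2,\quad z_1 .$$
As $s\to\infty$, their ratios to $z_0=p_0^2(2s+1)^2$ tend to $0$, $1/(4p_0^2)$, $1/p_0^2$ or $p_1^2/p_0^2$. For all remaining unknowns, the ratio tends to $0$. Part 3 of Proposition 3 therefore applies for large $s$, and its timing satisfies
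$$\frac{\max d}{z_0}\to1,\qquad\frac{\min d}{z_0}\to1-\frac{p_1^2}{p_0^2}>1-\delta .$$
Divide the leak by $\max d$. For large $s$, the resulting timing lies in $\Delta_\delta$, and the resulting time is at least $z_0^2/\max d\ge K$. Thus $G_n$ is not $(\delta,K)$-robust. ∎

**Corollary 1.** Fix $K$. The following statements hold for all systems, and already for the $0$-step instant pre-opaque systems over $E$ with no observable event and one branching state.

1. The margins are exactly the upper semicomputable reals in $[0,1]$. In particular, some system has an uncomputable margin.
2. No algorithm distinguishes margin $0$ from margin $1$. Hence the margin cannot be approximated with error below $1/2$, and $(\delta,K)$-robustness is $\Pi^0_1$-complete for every fixed rational $\delta\in(0,1]$.
3. Deciding whether the margin is positive is $\Sigma^0_2$-complete.
4. For fixed rational $\delta\in(0,1)$, there is no computable function $h$ such that every system that is not $(\delta,K)$-robust has a leak with $d\in\Delta_\delta$ and $K\le T\le h(|X|)$.

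*Proof.* Statement 1 combines Proposition 2 and Theorem 1.

For statement 2, given a Turing machine, let $W$ be $\mathbb Q\cap(0,1)$ if the machine halts and empty otherwise. An index of $W$ is computable from the machine. Membership in $\Pi^0_1$ follows from Proposition 2.

For statement 3, the margin is positive if and only if the system is $(\delta,K)$-robust for some rational $\delta$. This is a $\Sigma^0_2$ condition. For an r.e. set $V\subseteq\mathbb N$, the set $W=\{1/(i+2):i\in V\}$ gives a positive margin exactly when $V$ is finite. Finiteness of r.e. sets is $\Sigma^0_2$-complete [12].

For statement 4, only strings of length at most $T_0/(1-\delta)+1$ matter when $T\le T_0$. The leaks with $d\in\Delta_\delta$ and $K\le T\le T_0$ are thus described by a finite Boolean combination of rational linear inequalities, and their existence is decidable. A computable $h$ would contradict statement 2. ∎

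Statement 4 shows that the search window of $2^{|X|}$ instants in [1, Proposition 3] has no computable counterpart once durations are uncertain.

**Remark 2.** One initial state suffices if further branching is allowed. Every stem is public and contains each event at least $C$ times. Take $C$ large enough to begin the stems with distinct strings in $\{a_0,\tau\}^C$, and merge their common prefixes into a tree. The leaks do not change.

**Remark 3.** The result transfers to the model of [5], where full execution-time opacity means that the runs visiting a private location and the runs avoiding it have the same set of durations. Use one clock, and one location for each transition $(x,\sigma)$ of $G_n$. This location is left, with a reset, when the clock equals the parameter $d(\sigma)$. If $x\notin X_S$, it also has an exit to the final location while the clock is below $d(\sigma)$. At time $0$, a run enters either a transition leaving $X_0$ or a private location, from which it may finish at any time. The automaton is fully execution-time opaque exactly when $d$ has no leak. For any fixed $\delta$, it is therefore undecidable whether a one-clock parametric timed automaton has this property for all rational valuations in $\Delta_\delta$.

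## V. Verification of Robust Pre-Opacity in Special Cases

### A. The Rank of an Estimate

Fix an estimate $q$. For $\sigma\in E$, consider the strings $t$ such that $f(x,t)\notin X_S$ and $t\sigma\in\mathcal L(G,x)$ for some $x\in q$. They form a regular language. By Parikh's theorem [13], their vectors of event counts form a computable finite union of sets
$$Z=b+\mathbb N\pi_1+\dots+\mathbb N\pi_h ,$$
with a *base* $b\in\mathbb N^E$ and nonzero *periods* $\pi_i\in\mathbb N^E$. We call each pair $(Z,\sigma)$ a *piece*. Then $(d,T)$ is a leak of $q$ if and only if
$$d\cdot z\notin(T-d(\sigma),\,T]\qquad\text{for every piece }(Z,\sigma)\text{ and every }z\in Z. \tag{9}$$

The *rank* of $q$ is the largest dimension spanned by the periods of one piece, and is $0$ if there is no piece. It is the growth exponent of the number of these count vectors of bounded size, so it does not depend on the decomposition.

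We write $|z|$ for the sum of the coordinates of $z$. We may replace any period by a positive integer multiple, by splitting its piece according to the residue of the corresponding coefficient. We call this *refining* the pieces.

### B. Verification Algorithm

We use two classical results. Kronecker's theorem states that, for reals $\omega_1,\dots,\omega_h$ linearly independent over $\mathbb Q$, every ray $\{(T\omega_1,\dots,T\omega_h):T\ge T_0\}$ is dense in $(\mathbb R/\mathbb Z)^h$ [14]. Tarski's theorem gives effective quantifier elimination over the ordered field of reals [15].

**Theorem 2.** Given $G$, $K$ and a rational $\delta\in(0,1)$, it is decidable whether $G$ is $(\delta,K)$-robust, provided that each estimate has rank at most $1$ or rank $|E|$.

*Proof.* We treat each estimate separately. Put $\lambda=1-\delta$, and let $d$ range over $\Delta_\delta$. As in the proof of Corollary 1, we can search for leaks with $K\le T\le T_0$ for any integer $T_0$. It suffices to handle $T\ge T_0$ for one computable $T_0\ge K$.

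*Case 1: the rank is at most $1$.* Refine the pieces so that each has at most one period, and the distinct periods $\pi_1,\dots,\pi_h$ are pairwise non-proportional. Take $T_0\ge|b|+1$ for every base $b$. Let $Q_i(d,T)$ state that
$$T\notin d\cdot b+\mathbb Z\,(d\cdot\pi_i)+[0,d(\sigma))$$
for every piece with period $\pi_i$. For $T\ge T_0$, pieces without periods and negative multiples of periods play no role. Thus (9) is the conjunction of the $Q_i(d,T)$.

We claim that a leak with $T\ge T_0$ exists if and only if there are $d$ and separate times $T_i\in[T_0,T_0+|\pi_i|]$ such that $Q_i(d,T_i)$ holds for all $i$. The latter condition involves finitely many linear inequalities, so it is decidable.

($\Rightarrow$) Reduce $T$ modulo $d\cdot\pi_i\le|\pi_i|$.

($\Leftarrow$) The excluded intervals are closed on the left and open on the right. After increasing each $T_i$ slightly, $Q_i$ therefore holds in a neighborhood of $(d,T_i)$. Perturb $d$ within $\Delta_\delta$ so that its coordinates are algebraically independent. The rational functions $1/(d\cdot\pi_i)$ have distinct hyperplanes of poles, so they are linearly independent over $\mathbb Q$. The same then holds for their values at $d$. By Kronecker's theorem, some $T\ge T_0$ is as close as required to $T_i$ modulo $d\cdot\pi_i$, for all $i$ at once. This $(d,T)$ is a leak.

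*Case 2: the rank is $|E|$.* All constants below, including those in the $O$-notation and the thresholds for $T$, are computable from $G$, $K$ and $\delta$.

We first show that a late leak forces $d$ to be close to one of finitely many rational directions. Take a piece $(Z,\sigma)$ with base $b$ whose periods include a basis $\pi_1,\dots,\pi_{|E|}$, and let $(d,T)$ be a leak with $T$ large. Fix $i\ge2$, and put
$$\theta=\frac{d\cdot\pi_i}{d\cdot\pi_1},\qquad\beta=\frac{\lambda}{|\pi_1|},\qquad J=\Big\lfloor\frac{T-|b|}{|\pi_i|}\Big\rfloor .$$
For $0\le j\le J$, the number $T-d\cdot(b+j\pi_i)$ is non-negative. By (9), its remainder modulo $d\cdot\pi_1$ is at least $d(\sigma)>\lambda$. Hence the points $j\theta$ with $0\le j\le J$ avoid an arc of length $\beta$ in $\mathbb R/\mathbb Z$.

By the pigeonhole principle, there are integers $1\le g\le\lceil1/\beta\rceil$ and $g'$ with $\gamma:=|g\theta-g'|<\beta$. The points $0,g\theta,2g\theta,\dots$ move around the circle in steps of length $\gamma$, and they cannot jump over the arc. Thus $\lfloor J/g\rfloor\gamma<1$, which gives $\theta=g'/g+O(1/T)$. Since $0<\theta\le|\pi_i|/\lambda$, only finitely many fractions $g'/g$ can occur.

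The $\pi_i$ form a basis, so $d/(d\cdot\pi_1)$ is within $O(1/T)$ of one of finitely many rational vectors. For large $T$, this vector is positive. Clearing denominators, we obtain a constant $c$ and a finite set $V$ of positive integer vectors such that every sufficiently late leak satisfies
$$\|d-\mu v\|_\infty\le c/T\qquad\text{for some }v\in V\text{ and }\mu>0. \tag{10}$$

Now fix $v\in V$, and refine all pieces so that $v\cdot\pi$ has the same value $L$ for all periods $\pi$. Consider any $d,T,\mu$ satisfying (10) with $T$ large. Then $\mu$ lies between two positive constants, and pieces without periods play no role. Divide every other piece into the layers
$$Z_M=\Big\{b+\sum_in_i\pi_i:\ n_i\in\mathbb N,\ \sum_in_i=M\Big\},\qquad M\in\mathbb N .$$
Put $n=\lfloor T/(\mu L)\rfloor$. If $z\in Z_M$ violates (9), then $|z|\le T/\lambda$, so (10) gives
$$T=d\cdot z+O(1)=\mu LM+O(1).$$
Only the layers with $|M-n|\le c'$ therefore matter, for an integer constant $c'$. For large $T$, we have $n\ge c'$.

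Any two points of a layer are connected by steps that exchange one period for another. By (10), such a step changes $d\cdot z$ by $O(1/T)$. For large $T$ this is less than $\lambda$, so a step cannot jump over the interval in (9). Hence a layer satisfies (9) if and only if it lies entirely on one side of that interval. By convexity, this means
$$\bigwedge_i\big[d\cdot(b+M\pi_i)\le T-d(\sigma)\big]\quad\vee\quad\bigwedge_i\big[d\cdot(b+M\pi_i)>T\big]. \tag{11}$$

Let $T_0$ exceed all the thresholds above. A leak with $T\ge T_0$ exists if and only if, for some $v\in V$, there are an integer $n$ and reals $d,T,\mu$ such that

- $d\in\Delta_\delta$, $T\ge T_0$, $\mu Ln\le T<\mu L(n+1)$, and (10) holds for $v$ and $\mu$;
- (11) holds for every piece with periods and for $M=n-c',\dots,n+c'$.

This is a finite Boolean combination of polynomial inequalities with only one integer unknown. By Tarski's theorem, eliminating $d,T,\mu$ leaves a finite union of points and intervals for $n$, with algebraic endpoints. We can decide whether this set contains an integer. ∎

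**Corollary 2.** For rational $\delta\in(0,1)$, $(\delta,K)$-robustness is decidable for systems without branching states and for systems with at most two events. In both classes, the margin can be computed to any given precision.

*Proof.* Without branching states, each state starts a single, ultimately periodic path, so every rank is at most $1$. If $|E|\le2$, no rank lies strictly between $1$ and $|E|$. To approximate the margin within $1/n$, test $\delta=i/n$ for $0<i<n$. ∎

**Remark 4.** The systems of Theorem 1 have one branching state and rank $2$, and only the deadline test attains this rank. By Theorem 2, neither number can be lowered. The proof of Theorem 2 also applies when events are grouped into types of equal duration and are counted by type. In particular, for rational $\delta<1$, robustness is decidable for every system if one duration is shared by all observable events and another by all unobservable events.

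## VI. Conclusion

We studied whether instant pre-opacity survives uncertainty in the event durations. The robust property lies between the two decidable notions of [1], yet it is undecidable for every positive tolerance, and the margin can be any upper semicomputable number in $[0,1]$. One branching state suffices for this. For rational tolerances below one, the problem is decidable with no branching state or with two events. The event set in Theorem 1 comes from a universal Diophantine equation, and we have not tried to minimize it. We leave open the least number of events that gives undecidability, and in particular the case of three events.
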